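# No Sizing Rule Makes the Positive Definite PSB Method with Exact Line Searches Globally Convergent in Four or More Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Dennis and Schnabel showed that Powell's symmetric Broyden (PSB) update is positive definite if the current matrix is first multiplied by a large enough sizing factor. We ask whether the factors can also be chosen so that the method, with exact line searches, minimizes every strongly convex function with a Lipschitz gradient. The rule for choosing them may be any deterministic function of the iterates, their function values and gradients, the initial matrix, and the convexity and Lipschitz constants. We show that a convergent rule exists for all values of these constants if and only if there are at most three variables. In four or more variables, every rule converges to a nonstationary point of some function whose condition number is below an absolute constant, although the initial matrix is the true Hessian. We also show that, with inexact steps satisfying the strong Wolfe conditions for the parameters $0.05$ and $0.9$, Oren's factor can fail on quadratics in three variables with condition number arbitrarily close to one.

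## 1. Introduction and Background

In 1970, Powell [15] introduced a symmetric form of Broyden's update for approximating the Hessian of a function $f:R^n\to R$. It makes the least change in the Frobenius norm that is consistent with symmetry and the secant equation. It can lose positive definiteness, so unlike the DFP and BFGS updates it need not supply a descent direction for a line search.

Dennis and Schnabel [5, Section 3] found a remedy in the sizing of Oren and Luenberger [13], [14]. Let $H_c$ be symmetric positive definite, let $s$ be the step, and let $y$ be the change in the gradient, with $y^Ts>0$. The PSB update of $\sigma^2H_c$ is

$$H_+=\sigma^2H_c+\frac{(y-\sigma^2H_cs)s^T+s(y-\sigma^2H_cs)^T}{s^Ts}-\frac{s^T(y-\sigma^2H_cs)\,ss^T}{(s^Ts)^2}.\tag{1.1}$$

They proved that it is positive definite when

$$\sigma^2>\sigma_*^2=\frac{(s^TH_c^{-1}s)(y^TH_c^{-1}y)-(s^TH_c^{-1}y)^2}{(s^TH_c^{-1}s)\,y^Ts}.\tag{1.2}$$

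They also noted that Oren's factor $y^TH_c^{-1}y/y^Ts$ is never below this bound. Thus sizing turns PSB into a descent method with a free parameter at every step. Our purpose is to determine whether this freedom is enough to give global convergence.

For $0<\mu<L$, let $F_n(\mu,L)$ be the class of functions on $R^n$ for which $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. All vector norms are Euclidean. In this class,

$$y^Ts\ge\mu\|s\|^2,\qquad \|y\|^2\le L\,y^Ts.\tag{1.3}$$

We write $g_k=\nabla f(x_k)$ and study the following iteration, which starts from $x_0$ and a symmetric positive definite $H_0$ and stops if a gradient vanishes.

**Sized PSB Method**

1. Let $x_{k+1}$ minimize $f$ on the ray $x_k-\alpha H_k^{-1}g_k$, $\alpha>0$. Set $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.
2. Choose $\sigma_k^2$ so that the matrix $H_{k+1}$ given by (1.1) is positive definite.

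A *sizing rule* is any deterministic way of making the choice in step 2 from $\mu$, $L$, $H_0$, and the triples $(x_i,f(x_i),g_i)$, $i\le k+1$. It need not be continuous or bounded, and it may shrink the matrix as well as enlarge it.

For the DFP and BFGS updates much is known. On smooth uniformly convex functions, DFP converges with exact line searches [16]. BFGS converges with exact or Wolfe line searches [17], and the proof in [3] shows that (1.3) is all it needs from the secant pairs. Nocedal and Yuan [12] proved that BFGS remains globally convergent on convex functions when it is sized by $y^Ts/s^TH_cs$, and Dennis and Wolkowicz [6] gave variational characterizations of sized updates. Marumo [9] uses a scaled PSB update within an accelerated method for nonconvex problems, which is a different algorithm from the one above.

The known counterexamples each concern a specified method. Those of Dai [4] and Mascarenhas [10] for BFGS use nonconvex functions. Asl and Overton [1] showed that scaling can make memoryless BFGS fail on a nonsmooth convex function. The closest result we know is that of Liu, Wang, Wen, Yuan and Zhang [8], who showed that DFP can fail on a uniformly convex function with inexact Wolfe steps. Our main example uses exact line searches on a strongly convex function, and it applies to every sizing rule.

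In Section 2 we put (1.1) in a block form that shows what sizing cannot change. In Sections 3 and 4 we prove that, for certain absolute constants $\mu,L$ and all $n\ge4$, every rule converges to a nonstationary point of some $f\in F_n(\mu,L)$. The function depends on the rule, and we do not claim that it is twice differentiable everywhere. The initial matrix is $\nabla^2f(x_0)$. In Section 5 we show that the dimension is sharp by giving a convergent rule for $n\le3$. Section 6 shows that, with inexact Wolfe steps, Oren's factor can fail even on a well-conditioned quadratic.

Two of our tools are standard. We choose the gradients in response to the method, as with the resisting oracles of Nemirovsky and Yudin [11]. We then recover the function by smooth convex interpolation [2], [18].

## 2. A Block Form of the Sized Update

For a unit vector $e$, the *compression* of $H$ to $e^\perp$ is the restriction of $PHP$ to $e^\perp$, where $P=I-ee^T$. The first lemma restates (1.2) in these terms and gives the search direction that follows an exact line search.

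**Lemma 2.1:** Let $s=\ell e$ and $y=\ell(be+v)$, where $\ell,b>0$, $\|e\|=1$ and $v\perp e$. Let $C$ be the compression of $H_c$ to $e^\perp$. Relative to $\operatorname{span}(e)\oplus e^\perp$,

$$H_+=\begin{pmatrix}b&v^T\\ v&\sigma^2C\end{pmatrix},\tag{2.1}$$

and $H_+$ is positive definite if and only if $\sigma^2>\sigma_*^2=v^TC^{-1}v/b$. In that case, if $g_+\perp e$, then $H_+^{-1}g_+=z-(v^Tz/b)e$, where

$$z=\Big(\sigma^2C-\frac{vv^T}{b}\Big)^{-1}g_+=\frac1{\sigma^2}\Big(C^{-1}g_++\frac{v^TC^{-1}g_+}{b(\sigma^2-\sigma_*^2)}\,C^{-1}v\Big).\tag{2.2}$$

In particular, if also

$$v^TC^{-1}g_+=0,\tag{2.3}$$

then for every $\sigma^2>\sigma_*^2$ the new direction is a positive multiple of $-C^{-1}g_+$, and it is orthogonal to $e$ and $v$.

**Proof:** By (1.1), $H_+$ is symmetric, $H_+s=y$, and $PH_+P=\sigma^2PH_cP$. This is (2.1). The rest follows by block elimination and the Sherman–Morrison formula. ∎

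The ratios of the eigenvalues of $\sigma^2C$ do not depend on $\sigma^2$. We will use this to build up ill-conditioning that no rule can remove.

We need two facts about eigenvectors. First, let $\lambda_1\le\lambda_2$ be the two smallest eigenvalues of a positive definite $C$. If a unit vector $x$ satisfies $x^TCx\le\delta^2\lambda_2$, then its component orthogonal to the lowest eigenvector has norm at most $\delta$. The second fact concerns the other end of the spectrum.

**Lemma 2.2:** Let $H$ be symmetric positive definite, let $Hu=\Lambda u$ with $\|u\|=1$, and let the other eigenvalues of $H$ be at most $\Lambda/4$. Let $e$ be a unit vector with $\delta=|e^Tu|\le1/2$. Then the largest eigenvalue of the compression $C$ of $H$ to $e^\perp$ is at least $3\Lambda/4$, and it has a unit eigenvector $\tilde u$ with $\|\tilde u-u\|\le3\delta$.

**Proof:** The first claim follows from $(Pu)^TH(Pu)\ge\Lambda(1-\delta^2)\|Pu\|^2$. The vector $(C-\Lambda I)Pu=-(e^Tu)PHe$ has norm at most $\delta\Lambda$, and by interlacing the other eigenvalues of $C$ are at most $\Lambda/4$. Hence the component of $Pu$ orthogonal to $\tilde u$ has norm at most $4\delta/3$, and that of $u$ has norm at most $5\delta/3$. Choose the sign of $\tilde u$ so that $\tilde u^Tu\ge0$. ∎

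## 3. Two Steps That Defeat Every Choice of Factors

In this section $n=4$, and we prescribe steps and gradients without reference to a function. Let $t$ be a large constant and set

$$r=t^{-2/3},\qquad\text{so that}\qquad r^2<t^{-1}<r,\quad r^3=t^{-2},\quad tr^2=t^{-1/3}.$$

In Sections 3 and 4 the constants in $O(\cdot)$ are absolute. In particular they do not depend on $t$, on the iteration, or on the sizing factors. Each assertion holds once $t$ exceeds an absolute constant.

Given a positive definite $H$ and a nonzero $g$, let $e$ be the unit vector along $-H^{-1}g$. Let the compression $C$ of $H$ to $e^\perp$ have eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$ and orthonormal eigenvectors $p,w,u$. Write

$$g=-\gamma e+g_pp+g_ww+g_uu,\qquad\gamma>0.$$

We call the pair $(H,g)$ *graded* if

$$\frac{\lambda_1}{\lambda_2}\le2t^{-2},\qquad\frac{\lambda_2}{\lambda_3}\le t^{-2}\gamma^2,\qquad|g_p|+|g_w|\le\gamma\le t^{-2}.\tag{3.1}$$

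Primes and double primes will mark the same quantities for the next two pairs, $(H',g')$ and $(H'',g'')$.

**Two-Step Procedure**

1. Take $s=\gamma e$ and $g'=g+\gamma(e+tp)$. Let $H'$ be any positive definite sized PSB update of $H$.
2. Take $s'=\gamma'e'$ and $g''=\xi p'+r\gamma w'+g_u'u'$, where $\xi$ is the root of smaller modulus of
$$\xi(g_p'-\xi)=\frac{\lambda_1'}{\lambda_2'}\,r\gamma\,(r\gamma-g_w').\tag{3.2}$$
Let $H''$ be any positive definite sized PSB update of $H'$.

In both steps the new gradient is orthogonal to the step, and $b=1$ in Lemma 2.1. The first step places the change in the gradient mostly along the direction of least curvature in $C$, which forces the second step to be nearly parallel to the first. Equation (3.2) is condition (2.3), so the rule has no influence on the direction that follows.

We will see that the two steps multiply $\lambda_2/\lambda_3$ by $O(r^3)$ and multiply $\gamma^2$ by about $r^2$. This is why the procedure can be repeated.

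**Lemma 3.1:** Let $(H,g)$ be graded, with $\|g\|\le2$ and either sign for $p$. Let $\sigma^2$ be the factor used in step 1. Then, for suitable signs of $p'$ and $u'$,

$$e'=e+O(t^{-1}),\qquad u^Te'=O(t^{-6}\gamma),\qquad\gamma'=\gamma(1+O(t^{-1})),\tag{3.3}$$

$$\lambda_i'=\sigma^2\lambda_i(1+O(t^{-2})),\qquad p'=p+O(t^{-1}),\qquad u'=u+O(t^{-6}\gamma),\tag{3.4}$$

$$g_p'=t\gamma+O(\gamma),\qquad g_w'=O(\gamma),\qquad g_u'=g_u+O(t^{-6}\gamma).\tag{3.5}$$

**Proof:** Here $v=tp$, so positive definiteness means $\sigma^2\lambda_1>t^2$. In the basis $p,w,u$, the vector $z$ of (2.2) has coordinates

$$\frac{t\gamma+g_p}{\sigma^2\lambda_1-t^2},\qquad\frac{g_w}{\sigma^2\lambda_2},\qquad\frac{g_u}{\sigma^2\lambda_3}.$$

The first is at least $(t-1)\gamma/(\sigma^2\lambda_1)$. Dividing by it and using (3.1), we find that $e'$ is a positive multiple of $te-a$, where

$$a=p+O(t^{-3})\,w+O(t^{-5}\gamma)\,u.$$

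Since $\|te-a\|=t(1+O(t^{-2}))$ and $a^Tg'=t\gamma+O(\gamma)$, this proves (3.3).

The linear map $x\mapsto\tilde x=x+(a^Tx/t)e$ takes $e^\perp$ onto $e'^\perp$, and $\|\tilde x\|^2=\|x\|^2(1+O(t^{-2}))$. By (2.1),

$$\tilde x^TH'\tilde x=\sigma^2x^TCx+2(a^Tx)(p^Tx)+(a^Tx)^2/t^2=\sigma^2x^TCx\,(1+O(t^{-2})),$$

because $\sigma^2x^TCx\ge t^2\|x\|^2$. The minimax principle gives the estimate for $\lambda_i'$. The vector $\tilde p=p+O(t^{-1})$ has Rayleigh quotient $O(t^{-2}\lambda_2')$, which gives the estimate for $p'$.

Next, $H'u=\sigma^2\lambda_3u$. The other eigenvalues of $H'$ have sum $1+\sigma^2\lambda_1+\sigma^2\lambda_2\le\sigma^2\lambda_3/4$. Thus Lemma 2.2 and (3.3) give the estimate for $u'$. Finally, (3.5) follows from (3.4), since $g'=t\gamma p+g_uu+O(\gamma)$, $u^Tg'=g_u$, and $\|g'\|\le3$. ∎

**Lemma 3.2:** Under the hypotheses of Lemma 3.1, $\xi$ is real and $(H'',g'')$ is graded. For a suitable sign of $p''$,

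$$\gamma''=r\gamma(1+O(r)),\qquad g''=g_uu+O(r\gamma),\qquad p^Te''=O(t^{-1}),\qquad p''=e+O(t^{-1}).\tag{3.6}$$

**Proof:** By (3.1), (3.4) and (3.5), the right side of (3.2) is $O(t^{-2}r\gamma^2)$. Hence $\xi$ is real and $\xi=O(t^{-3}r\gamma)$. The estimate for $g''$ follows from (3.4) and (3.5).

We first find the new direction. In step 2,

$$v=\frac{(\xi-g_p')p'+(r\gamma-g_w')w'}{\gamma'}=-tp'+O(1),\qquad v\perp u',$$

and (3.2) says that $v^TC'^{-1}g''=0$. By Lemma 2.1, $e''$ is orthogonal to $e'$ and $v$, and it is a positive multiple of $-(w'+\delta_pp'+\delta_uu')$, where

$$\delta_p=\frac{\xi\lambda_2'}{r\gamma\lambda_1'}=\frac{r\gamma-g_w'}{g_p'-\xi}=O(t^{-1}),\qquad\delta_u=\frac{g_u'\lambda_2'}{r\gamma\lambda_3'}=O(r^2\gamma).$$

Thus $e''=-w'+O(t^{-1})$, which gives $p^Te''=O(t^{-1})$. Also

$$\gamma''=(r\gamma+\xi\delta_p+g_u'\delta_u)(1+O(t^{-2}))=r\gamma(1+O(r)).$$

Now we estimate the eigenvalues of $C''$. Let $\tau$ be the sizing factor in step 2 and set $\Lambda=\tau\lambda_3'$. Positive definiteness gives $\tau\lambda_1'>(v^Tp')^2>1$. We have $H''u'=\Lambda u'$, and the other eigenvalues of $H''$ have sum $1+\tau\lambda_1'+\tau\lambda_2'\le\Lambda/4$. By Lemma 2.2,

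$$\lambda_3''\ge3\Lambda/4,\qquad u''=u'+O(r^2\gamma).\tag{3.7}$$

The orthonormal vectors $e'$ and $v/\|v\|$ lie in $e''^\perp$. On their span, the quadratic form of $H''$ has matrix

$$\begin{pmatrix}1&\|v\|\\ \|v\|&c\end{pmatrix},\qquad c=\tau\,\frac{v^TC'v}{v^Tv}\le\tau\big(\lambda_1'+O(t^{-2})\lambda_2'\big)=O(t^{-2}\tau\lambda_2').$$

This matrix is positive definite, so $\Lambda\ge c>\|v\|^2>1$. The minimax principle gives

$$\lambda_1''\le1,\qquad\lambda_2''\le1+c=O(t^{-2}\tau\lambda_2').\tag{3.8}$$

For a lower bound on $\lambda_2''$, set $h=e'+v$. By (2.1), $H''-hh^T=0\oplus(\tau C'-vv^T)$, so $H''-hh^T-\Lambda u'u'^T$ is positive semidefinite. The vector $h$ lies in $e''^\perp$ and is orthogonal to the projection of $u'$ on $e''^\perp$. That projection has squared norm at least $3/4$. Therefore

$$\lambda_2''\ge\min\{\|h\|^2,\,3\Lambda/4\}\ge t^2/2.\tag{3.9}$$

By (3.8) and (3.9), $\lambda_1''/\lambda_2''\le2t^{-2}$. Since $e'$ has Rayleigh quotient 1, we may take $p''=e'+O(t^{-1})=e+O(t^{-1})$. By (3.7), (3.8), (3.4) and (3.1),

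$$\frac{\lambda_2''}{\lambda_3''}=O\Big(t^{-2}\frac{\lambda_2}{\lambda_3}\Big)=O(t^{-4}\gamma^2)=O(r)\,t^{-2}\gamma''^2\le t^{-2}\gamma''^2.$$

Finally, (3.7) gives $g''=-r\gamma e''+g_u'u''+O(r^2\gamma)$. Hence

$$|g_p''|+|g_w''|=O(r\gamma'')\le\gamma''\le t^{-2},$$

and $(H'',g'')$ is graded. ∎

## 4. A Strongly Convex Function from the Steps

We now repeat the procedure and show that a strongly convex function takes the resulting values and gradients. Start from $x_0=0$ and

$$g_0=(-t^{-2},0,0,1)^T,\qquad H_0=g_0g_0^T+\operatorname{diag}(0,1,t^2,t^8).\tag{4.1}$$

Here $H_0$ is positive definite, $e=(1,0,0,0)^T$, $\gamma=t^{-2}$, and $C=\operatorname{diag}(1,t^2,t^8+1)$. So the pair is graded.

Cycle $j$ applies the Two-Step Procedure to $(H_{2j},g_{2j})$, whose value of $\gamma$ we call $\gamma_j$. For $j\ge1$, the sign of $p$ is the one given by (3.6) in the preceding cycle. We assign the values

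$$f_0=0,\qquad f_{k+1}=f_k-\tfrac12\|s_k\|^2.$$

Thus $x_{k+1}$, $f_{k+1}$ and $g_{k+1}$ are all fixed before $\sigma_k^2$ is chosen. By construction,

$$g_k^Ts_k=-\|s_k\|^2,\qquad g_{k+1}^Ts_k=0.\tag{4.2}$$

By (3.1) and (3.6), $\gamma_{j+1}\le2r\gamma_j$ and $g_{2j+2}-g_{2j}=O(\gamma_j)$. By induction $g_{2j}=g_0+O(t^{-2})$, so the hypothesis $\|g\|\le2$ holds in every cycle and the construction continues forever. Since $g_{2j+1}-g_{2j}=O(t\gamma_j)$, the sequences converge to limits $x_*,f_*,g_*$, and $\|g_k\|\ge1/2$ for all $k$.

**Lemma 4.1:** Let $D(i,k)=f_i-f_k-g_k^T(x_i-x_k)$. If $i\ne k$ and $j=\lfloor\min\{i,k\}/2\rfloor$, then

$$D(i,k)\ge\gamma_j^2/4,\qquad\|x_i-x_k\|=O(\gamma_j),\qquad\|g_i-g_k\|=O(t\gamma_j).$$

**Proof:** The last two estimates follow by summing geometric series. If $\{i,k\}=\{2j,2j+1\}$, then (4.2) gives $D(i,k)=\gamma_j^2/2$. It remains to compare $2j$ and $2j+1$ with an index $m\ge2j+2$.

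Write $\gamma,e,p,u,g_u$ for the quantities of cycle $j$. By (3.6), $g_*=g_uu+O(r\gamma)$. Since $u^Te=0$ and $u^Te'=O(t^{-6}\gamma)$, both $g_*^Ts_{2j}$ and $g_*^Ts_{2j+1}$ are $O(r\gamma^2)$. We remove the limiting affine function by setting

$$\hat g_k=g_k-g_*,\qquad\hat f_k=f_k-f_*-g_*^T(x_k-x_*)=\sum_{l\ge k}\big(\tfrac12\|s_l\|^2+g_*^Ts_l\big).$$

Then $D(i,k)=\hat f_i-\hat f_k-\hat g_k^T(x_i-x_k)$, and Section 3 gives

$$\hat f_{2j}=\gamma^2+O(r\gamma^2),\qquad\hat f_{2j+1}=\tfrac12\gamma^2+O(r\gamma^2),\qquad\hat f_m=O(r^2\gamma^2),$$

$$\hat g_{2j}=O(\gamma),\qquad e^T\hat g_{2j}=-\gamma+O(r\gamma),\qquad\hat g_{2j+1}=t\gamma p+O(\gamma),$$

$$x_m-x_{2j}=2\gamma e+O(r\gamma),\qquad x_m-x_{2j+1}=\gamma e+O(r\gamma).$$

These estimates give $D(m,2j)=\gamma^2+O(r\gamma^2)$ at once.

For $D(m,2j+1)$, note that $\hat g_{2j+1}^Ts_{2j+1}=-\gamma^2+O(r\gamma^2)$ by (4.2). The two steps of cycle $j+1$ have components $O(r\gamma/t)$ along $p$, by (3.6) and by (3.3) for that cycle. All later steps have total length $O(r^2\gamma)$. Hence $p^T(x_m-x_{2j+2})=O(r^2\gamma)$, and

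$$D(m,2j+1)=\tfrac12\gamma^2+O(r\gamma^2)+O(tr^2\gamma^2)=\tfrac12\gamma^2+O(t^{-1/3}\gamma^2).$$

Finally let $i\in\{2j,2j+1\}$. If $m\ne2j+3$, then $\hat g_m=O(t^{-1/3}\gamma)$, so $D(i,m)=\hat f_i+O(t^{-1/3}\gamma^2)$. If $m=2j+3$, our choice of sign for $p''$ gives $\hat g_m=t\gamma_{j+1}e+O(r\gamma)$. Since $e^T(x_m-x_i)>0$, we get $D(i,m)\ge\hat f_i-O(r\gamma^2)$. In every case the bound $\gamma^2/4$ holds for large $t$. ∎

We use the following theorem of Azagra, Le Gruyer and Mudarra [2, Theorem 2.4]. Let values $\phi(x)$ and vectors $G(x)$ be given on an arbitrary set $E\subset R^n$, and suppose that for some $K>0$,

$$\phi(x)-\phi(x')-G(x')^T(x-x')\ge\frac1{2K}\|G(x)-G(x')\|^2\qquad(x,x'\in E).\tag{4.3}$$

Then some convex function on $R^n$ with $K$-Lipschitz gradient has these values and gradients on $E$.

**Theorem 4.2:** There are absolute constants $0<\mu<L$ with the following property. For every $n\ge4$ and every sizing rule there is an $f\in F_n(\mu,L)$, quadratic near $x_0=0$, for which the Sized PSB Method with $H_0=\nabla^2f(x_0)$ generates a convergent sequence with

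$$\|\nabla f(x_k)\|\ge1/2\qquad\text{for all }k.$$

Every step satisfies $f(x_{k+1})=f(x_k)+\frac12g_k^Ts_k$.

**Proof:** Fix $t$ large enough for the preceding lemmas, and first let $n=4$. Consider any sequence constructed as above. Let $E$ consist of the points $x_k$, carrying the data $(f_k,g_k)$, together with a ball about $x_0$ carrying the values and gradients of $g_0^Tx+\frac12x^TH_0x$.

The $x_k$ and $g_k$ are bounded by absolute constants. So we can choose the radius, depending only on $t$, so that replacing $x_0$ by any point of the ball changes $D(0,k)$ and $D(k,0)$ by at most $\gamma_0^2/8$ for all $k\ge1$. All these quantities remain positive, which also shows that no point receives two sets of data. For two points of the ball, $D=\frac12\Delta x^TH_0\Delta x$ and $\Delta g=H_0\Delta x$.

With Lemma 4.1, it follows that for some $\mu\in(0,1)$ depending only on $t$, every ordered pair in $E$ satisfies

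$$D\ge\mu\big(\|\Delta x\|^2+\|\Delta g\|^2\big).$$

Subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data. This replaces $D$ by

$$D-\tfrac\mu2\|\Delta x\|^2\ge\tfrac\mu4\|\Delta g-\mu\Delta x\|^2,$$

which is (4.3) with $K=2/\mu$. Extending and adding the quadratic back, we obtain an interpolant $f\in F_4(\mu,L)$ with $L=\mu+2/\mu$.

These constants do not depend on the sizing factors. We may therefore give them to the rule and let it choose the factors in the construction. (If the rule is defined only for data that come from $F_4(\mu,L)$, first extend it by $\sigma^2=\sigma_*^2+1$.) By (4.2) and strict convexity, $x_{k+1}$ is the unique minimizer of $f$ on the search ray from $x_k$. By induction, the method applied to $f$ reproduces the constructed sequence.

For $n>4$, use $H_0\oplus I$ and add half the squared norm of the extra variables to $f$. Those variables remain zero, and every $H_k$ is block diagonal. The construction applies to the leading block with whatever factors the rule selects. ∎

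The steps in Theorem 4.2 also satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|\tag{4.4}$$

for all $c_1\le1/2$ and $c_2\ge0$. So these conditions cannot guarantee convergence for any rule either.

Dennis and Schnabel [5, (3.6)] treat a class of updates with a positive definite weight $M$, in which PSB is the case $M=I$. No fixed weight does better than the identity.

**Corollary 4.3:** Let $n\ge4$ and fix a symmetric positive definite $M$. Replace (1.1) by

$$H_+=\sigma^2H_c+\frac{d(Ms)^T+(Ms)d^T}{s^TMs}-\frac{(d^Ts)\,Mss^TM}{(s^TMs)^2},\qquad d=y-\sigma^2H_cs.$$

Then, for some $\mu,L$ depending only on $M$, every sizing rule converges to a nonstationary point of some $f\in F_n(\mu,L)$ from some $x_0$ with $H_0=\nabla^2f(x_0)$.

**Proof:** In the variables $M^{1/2}x$ this update is (1.1), so Theorem 4.2 applies. ∎

The DFP and BFGS updates belong to the same class, but their weights change from step to step. By the corollary, such a change is necessary for global convergence when $n\ge4$.

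## 5. A Convergent Rule in Three Variables

The construction used three widely separated eigenvalues of $C$. When $n=3$ there are only two, $\lambda_1\le\lambda_2$, and a rule can control their ratio.

Let $C_k$ be the compression of $H_k$ to the plane orthogonal to $H_k^{-1}g_k$, and let $\chi_k$ be its condition number. Once $g_{k+1}$ is known, $\chi_{k+1}$ is a known function of $\sigma_k^2$. Choose $\epsilon\in(0,1)$ so that

$$\rho=\Big(1-\frac\mu L\Big)\frac{(1+\epsilon)^2}{1-\epsilon}<1,$$

and set $T=L/\epsilon$. We use the notation of Lemma 2.1 at step $k$.

**Three-Variable Sizing Procedure**

1. If $\sigma_*^2\lambda_2\le T$, take $\sigma^2=2T/\lambda_2$.
2. Otherwise take any $\sigma^2>\sigma_*^2$ for which $\chi_{k+1}$ is at most $\rho^{-1/2}$ times its infimum over all $\sigma^2>\sigma_*^2$.

**Theorem 5.1:** Let $f\in F_n(\mu,L)$, and let $x_0$ and the positive definite matrix $H_0$ be arbitrary. Suppose that $n\le2$ and any sizing rule is used, or that $n=3$ and the procedure above is used. Then the Sized PSB Method terminates at, or converges to, the minimizer of $f$.

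**Proof:** Let $\theta_k$ be the angle between $s_k$ and $-g_k$. An exact line search gives

$$f(x_k)-f(x_{k+1})\ge\frac{\|g_k\|^2\cos^2\theta_k}{2L}\ge\frac\mu L\cos^2\theta_k\,\big(f(x_k)-\min f\big).$$

So if the conclusion fails, then $\cos\theta_k\to0$. We show that this is impossible.

The case $n=1$ is trivial. For $n=2$, we have $g_{k+1}\perp s_k$, and the secant equation then gives $s_{k+1}\perp y_k$. Thus $\theta_{k+1}$ is the angle between $s_k$ and $y_k$, whose cosine is at least $\sqrt{\mu/L}$ by (1.3).

Let $n=3$, suppose $\cos\theta_k\to0$, and let $k$ be large. Write $\chi=\chi_k$ and $\theta=\theta_{k+1}$, and let $d$ be the new unit direction. By (1.3),

$$b\ge\mu,\qquad b+\|v\|^2/b\le L.$$

If $\sigma^2\ge2\sigma_*^2$, the Cauchy–Schwarz inequality gives

$$\tfrac14\,(b\oplus\sigma^2C)\preceq H_+\preceq2\,(b\oplus\sigma^2C).\tag{5.1}$$

*Case 1: the first choice is made.* Then (5.1) holds, and $b\oplus\sigma^2C$ has eigenvalues $b$, $2T/\chi$ and $2T$. The condition number of $H_+$ is at most $16T\chi/\mu$, and it is at least $1/\cos\theta$. Hence

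$$\chi_k\ge\frac{\mu}{16T\cos\theta_{k+1}}.\tag{5.2}$$

The two largest eigenvalues of $H_+$ lie in $[\mu/4,4T]$, while $d^TH_+d=\|H_+d\|\cos\theta\le4T\cos\theta$. So $d$ is arbitrarily close to a lowest eigenvector of $H_+$ when $k$ is large. The eigenvalues of $C_{k+1}$ then lie in $[\mu/8,4T]$, and $\chi_{k+1}\le32T/\mu$.

*Case 2: the second choice is made and (2.3) fails.* Let $\sigma^2$ decrease to $\sigma_*^2$. Then $H_+$ tends to a matrix $H_*$ of rank two with null vector $C^{-1}v-\sigma_*^2e$. By (2.2), $d$ tends to a multiple of this vector. So $\chi_{k+1}$ tends to the ratio of the two nonzero eigenvalues of $H_*$.

Set $a=\sigma_*^2\lambda_1$, and let $v_1,v_2$ be the coordinates of $v$ in the eigenbasis of $C$. Then $\chi a>T$ and $ba=v_1^2+v_2^2/\chi$, so $b+a\le L$. The sum of the two eigenvalues is

$$b+a+\chi a\le(1+\epsilon)\chi a.$$

Their product is the sum of the principal minors of order two, namely

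$$(ba-v_1^2)+(b\chi a-v_2^2)+\chi a^2\ge\chi a(b+a)-bL\ge(1-\epsilon)\chi a(b+a).$$

Their ratio is at most the square of the sum divided by the product. Since $a/(b+a)\le1-\mu/L$, it is at most $\rho\chi$. Thus the procedure gives $\chi_{k+1}\le\rho^{1/2}\chi_k$.

*Case 3: the second choice is made and (2.3) holds.* Now $v\ne0$, and $d$ is independent of $\sigma^2$ and orthogonal to $e$ and $v$. Also $\cos\theta=d^TCd/\|Cd\|$. Since $\|Cd\|^2\le\lambda_2\,d^TCd$, we have $d^TCd\le\lambda_2\cos^2\theta$. As $C$ has order two,

$$\sigma_*^2\lambda_2=\frac{\|v\|^2\,d^TCd}{b\lambda_1}\le L\chi\cos^2\theta,\qquad c=\frac{v^TCv}{v^Tv}=\lambda_1+\lambda_2-d^TCd\in[\lambda_2/2,\lambda_2].$$

Consider $\sigma^2=2\sigma_*^2$. By (5.1), the compression of $H_+$ to $d^\perp=\operatorname{span}(e,v)$ lies between $\frac14$ and $2$ times $\operatorname{diag}(b,2\sigma_*^2c)$. Here $2\sigma_*^2c>T>b$. Its condition number is therefore at most $16(L/\mu)\chi\cos^2\theta$, which is at most $\rho\chi$ for large $k$. Again the procedure gives $\chi_{k+1}\le\rho^{1/2}\chi_k$.

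The three cases show that $\chi_k$ is bounded. By (5.2), Case 1 then occurs only finitely often. Hence $\chi_{k+1}\le\rho^{1/2}\chi_k$ for all large $k$, which contradicts $\chi_k\ge1$. ∎

## 6. Oren's Factor on a Quadratic

The function in Theorem 4.2 cannot always be quadratic. On a quadratic with Hessian $A$, (2.1) gives $H_+-A=P(\sigma^2H_c-A)P$. A rule may choose $\sigma_0^2H_0\succeq LI$ and afterwards take $\sigma_k=1$ whenever that is allowed. Then $A\preceq H_k\preceq A+\sigma_0^2\|H_0\|I$ for $k\ge1$, and the method converges.

For Oren's factor, however, a quadratic example exists once the line search is inexact.

**Theorem 6.1:** Let $\kappa>1$. There are a strictly convex quadratic on $R^3$ with condition number below $\kappa$, initial data $x_0,H_0$, and positive step lengths with the following property. If (1.1) is used with $\sigma^2=y^TH_c^{-1}y/y^Ts$, then every $H_k$ is positive definite, every step satisfies (4.4) with $c_1=0.05$ and $c_2=0.9$, and $x_k$ converges to a nonstationary point.

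**Proof:** We begin with a periodic pattern in two variables. For $0<\beta<1$, take the quadratic $\frac12x^TAx$ with

$$A=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad\text{and set}\qquad h(\nu)=\beta^2+(1-\beta^2)\nu.$$

Suppose that for some $\nu>0$ the current matrix and gradient are

$$\begin{pmatrix}h(1/\nu)&\beta\\ \beta&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}h(1/\nu)\\ \beta\end{pmatrix}.\tag{6.1}$$

The search direction is $(-1,0)^T$, and Oren's factor is $\beta^2+(1-\beta^2)^2/(h(1/\nu)-\beta^2)=h(\nu)$. Take the step length

$$\alpha(\nu)=\frac{h(\nu)h(1/\nu)-\beta^2}{h(\nu)-\beta^2}>0.$$

The new matrix and gradient are

$$\begin{pmatrix}1&\beta\\ \beta&h(\nu)\end{pmatrix}\qquad\text{and}\qquad q(\nu)\begin{pmatrix}\beta\\ h(\nu)\end{pmatrix},\qquad q(\nu)=\frac{\beta(\nu-1)}{\nu^2}.$$

Apart from the factor $q(\nu)$, this is (6.1) with the coordinates exchanged and $\nu$ replaced by $1/\nu$.

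Now let $\nu$ be large and set $\beta^2=\frac45\nu/(\nu-1)^2$. Two steps, of lengths $\alpha(\nu)$ and $\alpha(1/\nu)$, restore the matrix and multiply the gradient by $q(\nu)q(1/\nu)=-4/5$. The product of their sizing factors is

$$\Gamma=h(\nu)h(1/\nu)=1+\tfrac45(1-\beta^2).$$

As $\nu\to\infty$, we have $\beta\to0$ and

$$(4/5)^2\,\Gamma\to144/125>1.\tag{6.2}$$

The ratio $\omega=g_+^Ts/g^Ts$ equals $\beta q(\nu)/h(1/\nu)$ in the first step and $\beta q(1/\nu)/h(\nu)$ in the second. These tend to $0$ and $-4/5$. On a quadratic the change in $f$ is $\frac12(1+\omega)g^Ts$, so (4.4) holds strictly for large $\nu$.

Add a third variable $z$ and the term $z^2/2$. The condition number is $(1+\beta)/(1-\beta)$, which is below $\kappa$ for large $\nu$. By (6.2), the product of the sizing factors grows faster than the planar objective decays. The Appendix proves that there is then a run in $R^3$, with the same step lengths and positive definite matrices, that satisfies (4.4) and converges to $(0,0,z_*)$ with $z_*\ne0$. ∎

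We do not know whether some sizing rule converges in every dimension when the Hessian of the strongly convex function is also required to be continuous.

## References

[1] A. Asl and M. L. Overton, "Analysis of limited-memory BFGS on a class of nonsmooth convex functions," arXiv:1810.00292.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235.

[3] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," SIAM Journal on Numerical Analysis 26 (1989) 727-739.

[4] Y.-H. Dai, "Convergence properties of the BFGS algorithm," SIAM Journal on Optimization 13 (2002) 693-701.

[5] J. E. Dennis, Jr. and R. B. Schnabel, "A new derivation of symmetric positive definite secant updates," Report CU-CS-185-80, University of Colorado (1980).

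[6] J. E. Dennis, Jr. and H. Wolkowicz, "Sizing and least-change secant methods," SIAM Journal on Numerical Analysis 30 (1993) 1291-1314.

[7] M. W. Hirsch, C. C. Pugh and M. Shub, Invariant Manifolds, Lecture Notes in Mathematics 583 (Springer, 1977).

[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, "On the nonconvergence of the DFP method," arXiv:2608.21708.

[9] N. Marumo, "Parameter-free accelerated quasi-Newton method for nonconvex optimization," arXiv:2512.09439.

[10] W. F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions," Mathematical Programming 99 (2004) 49-61.

[11] A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization (Wiley, 1983).

[12] J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method," Mathematical Programming 61 (1993) 19-37.

[13] S. S. Oren, "On the selection of parameters in self-scaling variable metric algorithms," Mathematical Programming 7 (1974) 351-367.

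[14] S. S. Oren and D. G. Luenberger, "Self-scaling variable metric (SSVM) algorithms, Part I," Management Science 20 (1974) 845-862.

[15] M. J. D. Powell, "A new algorithm for unconstrained optimization," in: J. B. Rosen, O. L. Mangasarian and K. Ritter, eds., Nonlinear Programming (Academic Press, 1970).

[16] M. J. D. Powell, "On the convergence of the variable metric algorithm," Journal of the Institute of Mathematics and its Applications 7 (1971) 21-36.

[17] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in: R. W. Cottle and C. E. Lemke, eds., Nonlinear Programming, SIAM-AMS Proceedings 9 (1976).

[18] A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming 161 (2017) 307-345.

## Appendix: The third variable in Theorem 6.1

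We introduce coordinates in which the planar pattern is a fixed point of a smooth map. Write the iterate as $z(\epsilon\xi,1)$ with $\xi\in R^2$, set $S=\operatorname{diag}(1,1,\epsilon)$, and write

$$SHS=\hat H=\begin{pmatrix}B+VV^T/\eta&V/\eta\\ V^T/\eta&1/\eta\end{pmatrix},\qquad\hat H^{-1}=\begin{pmatrix}B^{-1}&-B^{-1}V\\ -V^TB^{-1}&\eta+V^TB^{-1}V\end{pmatrix}.$$

The *state* is $(\xi,B,V,\eta,\epsilon)$. If $B$ is positive definite, $\eta>0$ and $\epsilon\ne0$, then $H$ is positive definite. For a step length $\alpha$, define

$$\hat g=(A\xi,1),\qquad\hat s=(\hat s_x,\hat s_z)=-\alpha\hat H^{-1}\hat g,\qquad\hat y=(A\hat s_x,\epsilon^2\hat s_z),\qquad\hat c=(\hat s_x,\epsilon^2\hat s_z).$$

Then $g=z\epsilon S^{-1}\hat g$, $y=z\epsilon S^{-1}\hat y$, and $s=z\epsilon S\hat s=z\epsilon S^{-1}\hat c$. Hence

$$\sigma^2=\frac{\hat y^T\hat H^{-1}\hat y}{\hat y^T\hat s},\qquad\omega=1+\frac{\hat y^T\hat s}{\hat g^T\hat s},\qquad SH_+S=\sigma^2\hat H+N,$$

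where, with $\hat d=\hat y+\sigma^2\alpha\hat g$,

$$N=\begin{pmatrix}N_0&m\\ m^T&m_0\end{pmatrix}=\frac{\hat d\hat c^T+\hat c\hat d^T}{\hat c^T\hat s}-\frac{(\hat d^T\hat s)\,\hat c\hat c^T}{(\hat c^T\hat s)^2}.$$

Let $q$ be the planar gradient factor for this step. Set $\epsilon_+=q\epsilon$ and $\zeta=\sigma^2+\eta m_0$. Reading off the new coordinates gives

$$z_+=z(1+\epsilon^2\hat s_z),\qquad\xi_+=\frac{\xi+\hat s_x}{q(1+\epsilon^2\hat s_z)},\qquad\eta_+=\frac{\eta}{q^2\zeta},\qquad V_+=\frac{\sigma^2V+\eta m}{q\zeta},$$

$$B_+=\sigma^2B+N_0+\frac{\sigma^2(m_0VV^T-Vm^T-mV^T)-\eta\,mm^T}{\zeta}.$$

The new state does not depend on $z$. The formulas are smooth near the planar states, where $V=0$ and $\eta=\epsilon=0$, and there they reduce to the planar iteration.

Compose the step that uses $\alpha(\nu),q(\nu)$ with the step that uses $\alpha(1/\nu),q(1/\nu)$. We obtain a smooth map $\Phi$ with a fixed point given by (6.1). It multiplies $\epsilon$ by $-4/5$. It multiplies $\eta$ by a smooth function whose value at the fixed point is $((4/5)^2\Gamma)^{-1}$, which lies in $(0,1)$ by (6.2).

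Let $E^s$ be the invariant subspace of $\Phi'$ at the fixed point that belongs to the eigenvalues of modulus less than one. The stable manifold theorem [7, Section 5] gives a $C^1$ manifold through the fixed point, tangent to $E^s$, on which orbits that start close to the fixed point stay close and converge to it geometrically. Other eigenvalues may have modulus one.

The coordinate functionals $\eta$ and $\epsilon$ are left eigenvectors of $\Phi'$ with eigenvalues of modulus less than one. They therefore vanish on the complementary invariant subspace, and so they are linearly independent on $E^s$. It follows that the manifold contains states arbitrarily near the fixed point with $\eta>0$ and $\epsilon\ne0$.

Start from such a state with $z_0=1$. Along its orbit $B_k$ remains positive definite, $\eta_k>0$, and $\epsilon_k\ne0$, so the orbit is a run of the method with positive definite matrices. By continuity of $\omega$, every step satisfies (4.4). Finally, $\epsilon_k$ tends to zero geometrically, while $\xi_k$ and $\hat s_k$ are bounded. Hence $z_k$, which is a product of positive factors $1+O(\epsilon_i^2)$, tends to some $z_*>0$. The iterates converge to $(0,0,z_*)$, where the gradient is nonzero.
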